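# Shortest augmented inputs for max-out networks representing convex PWQ functions

Claude

*Autonomous unpublished manuscript*

***Abstract.*** **Convex piecewise quadratic (PWQ) functions arise as optimal value functions in linear MPC, and learning-based controllers model them with neural networks (NN). Since ReLU and max-out networks are piecewise affine, exact models need an augmented input. The established choice consists of the $N_0=n(n+3)/2$ monomials of degree one and two in the $n$ states. We ask how long an augmented input must be in order to serve all convex PWQ functions on a given polyhedron. The answer depends on the dimension $\lambda$ of the polyhedron's lineality space and on the smoothness of the input. The minimal length is exactly $N_0$ for $C^1$ inputs, $N_0+\lceil\lambda/3\rceil$ for $C^2$ or $C^\infty$ inputs, and $N_0+\lambda$ for analytic or polynomial inputs. Two max-out neurons attain these values, and no ReLU or max-out network of any size improves on them. In particular, the monomials are insufficient whenever the domain contains a line, and we determine exactly which functions they miss.**

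## I. Introduction

Learning-based control often requires fitting a function whose structure is known in advance. In linear model predictive control (MPC), for instance, the control law is piecewise affine (PWA), while the optimal value function (OVF) is convex and piecewise quadratic (PWQ) [1]. It is then reasonable to train a neural network (NN) that is able to reproduce the target without error.

For PWQ functions, such networks have been developed by Teichrib and Schulze Darup. They treated functions on a bounded interval with rectified linear units (ReLU) in [2] and with two max-out neurons in [3], and they addressed several variables in [4]. These works tailor the hidden layers and keep the input fixed: the state is augmented by its quadratic monomials. Whether this is the right input does not seem to have been examined.

We therefore ask for the shortest input with which every convex PWQ function on a given domain can be represented. The question becomes nontrivial when the domain contains lines, as it does for MPC with pure input constraints or with softened state constraints. Quadratic monomials do not distinguish $x$ from $-x$, and linear monomials grow too slowly to make up for this. A suitable input has to separate antipodal states at a quadratic rate, and the cost of doing so is a topological quantity. On $\mathbb R^n$, it takes $n$ additional entries if the input is polynomial, $\lceil n/3\rceil$ if it is $C^\infty$, and none if it is only required to be $C^1$. As a by-product, we lower the degree bound $2d+1$ in the Pierce–Birkhoff theorem for splines of degree $d$ [5] to its optimal value.

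Section II fixes the notation and reviews related results. Section III characterizes the functions that the monomial input can represent, constructs three inputs that represent all PWQ functions, and proves that they are as short as possible. Section IV gives examples from MPC, and Section V concludes.

## II. Preliminaries and background

Let $\mathcal X\subseteq\mathbb R^n$ be a convex polyhedron with nonempty interior. We call $\varphi:\mathcal X\to\mathbb R$ PWQ if it is continuous and

$$
\varphi(x)=x^\top Q^{(i)}x+x^\top l^{(i)}+c^{(i)}\quad\text{for } x\in\mathcal R^{(i)}, \tag{1}
$$

where the regions $\mathcal R^{(1)},\dots,\mathcal R^{(s)}$ are full-dimensional convex polyhedra with union $\mathcal X$. The lineality space $\mathcal L$ consists of all $d$ with $\mathcal X+\mathbb Rd=\mathcal X$, and $\lambda:=\dim\mathcal L$. Thus $\lambda=0$ for polytopes and $\lambda=n$ for $\mathcal X=\mathbb R^n$. We choose affine coordinates in which $0$ is an interior point of $\mathcal X$ and $\mathcal L$ is spanned by the first $\lambda$ unit vectors.

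We write $a_\pm:=\max\{0,\pm a\}$ and use Euclidean norms. The monomial input is

$$
v(x):=(x,q(x))\in\mathbb R^{N_0},\qquad q(x):=(x_ix_j)_{i\le j},\qquad N_0:=\tfrac12 n(n+3). \tag{2}
$$

### A. Neural networks with augmented inputs

Every ReLU-NN and every max-out-NN [6] computes a continuous PWA function $\Phi:\mathbb R^N\to\mathbb R$ with finitely many pieces. Such a function is globally Lipschitz. Conversely, every such function is a difference of two convex PWA functions [7], that is,

$$
\Phi(\xi)=\max_{1\le j\le p}\{W_j\xi+b_j\}-\max_{1\le j\le p}\{W_j'\xi+b_j'\}. \tag{3}
$$

This is a max-out-NN with one hidden layer, two neurons, and $p$ channels per neuron. The function $\Phi$ is also computed by a ReLU-NN with two hidden layers [8]. The following notions are hence independent of the type of network.

An *input of length $N$* is a continuous map $\xi:\mathcal X\to\mathbb R^N$. Its smoothness always refers to the interior of $\mathcal X$. A function is *$\xi$-representable* if it equals $\Phi\circ\xi$ on $\mathcal X$ for some PWA function $\Phi$. The $\xi$-representable functions form a vector space. We call $\xi$ *universal* if every convex PWQ function on $\mathcal X$ is $\xi$-representable.

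### B. Known representations of PWQ functions

For a convex PWQ function with segments $\varphi_i$ on a bounded interval, [3] constructs a convex PWA function with segments $h_i$ such that

$$
\varphi=\max_i\{\varphi_i+h_i\}-\max_i\{h_i\}. \tag{4}
$$

This is (3) with the input $v$. The multivariate construction in [4] likewise splits off a convex PWA function and uses the monomial input. We build on this lifting idea and claim no novelty for the existence of representations on bounded domains.

On $\mathbb R^n$, Lai and Lim [5, Thm. 4.2] proved that a continuous piecewise polynomial of degree $d$ on a polyhedral partition is a max-min of polynomials of degree at most $2d+1$. For $d=2$, this gives a universal input consisting of all $\binom{n+5}{5}-1$ nonconstant monomials of degree at most five. For curved partitions, max-min representations need not exist at all [9]. Hu and Xu [10] represent piecewise polynomials on $\mathbb R^n$ by placing powers of ReLU inside the network, which is then no longer PWA in a fixed input.

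### C. Two classical tools

Hoffman's bound [11] states that for every matrix $A$ there is a constant $\kappa$ such that the distance of any $z$ to the cone $\{z':Az'\ge0\}$ is at most $\kappa\sum_i((Az)_i)_-$. The Borsuk–Ulam theorem states that every continuous map $t:S^m\to\mathbb R^k$ with $m\ge k$ satisfies $t(u)=t(-u)$ for some $u$.

## III. Tailored inputs for PWQ functions

We first identify what the monomial input lacks. We then repair the defect in three ways and show that each repair is optimal in its smoothness class. None of the constructions requires $\varphi$ to be convex.

### A. The monomial input

Fix a PWQ function $\varphi$, and let $b$ be the number of hyperplanes that carry facets of its regions. Together with the coordinate hyperplanes, they cut $\mathcal X$ into

$$
p\le\sum_{i=0}^n\binom{n+b}{i}
$$

full-dimensional cells. We denote by $\varphi_j$ the quadratic polynomial that agrees with $\varphi$ on cell $j$.

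To include the behavior at infinity, we use homogeneous coordinates $z=(z_0,x)$. Let $\ell_0(z):=z_0$, let $\ell_i(z):=x_i$ for $1\le i\le n$, and let $\ell_{n+1},\dots,\ell_{n+b}$ be linear forms defining the $b$ hyperplanes at $z_0=1$. Let $\sigma_{ji}\in\{\pm1\}$ be the sign of $\ell_i(1,x)$ in the interior of cell $j$. The closed cone over this cell is

$$
\mathcal C_j=\{z:\sigma_{ji}\ell_i(z)\ge0\text{ for all }i\}.
$$

The union $\mathcal K$ of these cones is the closed cone over $\mathcal X$. It is convex and polyhedral, and $\mathcal K\cap-\mathcal K=\{0\}\times\mathcal L$.

For $z\in\mathcal K$ with $z_0>0$, put $F(z):=z_0^2\varphi(x/z_0)$. On $\mathcal C_j$, this function equals the quadratic form $F_j$ defined by $F_j(1,x)=\varphi_j(x)$. Choose $M$ with $\|\nabla F_j(z)\|\le M\|z\|$ for all $j$ and $z$. Integration along line segments yields

$$
|F(z)-F(z')|\le M\max\{\|z\|,\|z'\|\}\,\|z-z'\|. \tag{5}
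$$

Hence $F$ extends continuously to $\mathcal K$, where (5) remains valid and $F=F_j$ on $\mathcal C_j$. Each $F_j$ satisfies (5) on all of $\mathbb R^{n+1}$. For $d\in\mathcal L$, we obtain the limit

$$
\varphi_\infty(d):=\lim_{r\to\infty}\varphi(rd)/r^2=F(0,d).
$$

We call $\varphi$ *balanced* if $\varphi_\infty(d)=\varphi_\infty(-d)$ for all $d\in\mathcal L$. This is automatic for $\lambda=0$.

A PWA lifting as in (4) can be too weak even for balanced functions. For the Huber function on $\mathbb R$, the first maximum in (4) would have to grow linearly although one of its channels is a strictly convex parabola. We therefore use the *square* of a PWA lifting. Let

$$
H:=\sum_{i=0}^{n+b}|\ell_i|,\qquad H_j:=\sum_{i=0}^{n+b}\sigma_{ji}\ell_i,\qquad e_j(x):=\sum_{i=1}^{\lambda}(\sigma_{ji}x_i)_-^2,
$$

and put $h(x):=H(1,x)$ and $h_j(x):=H_j(1,x)$. We have $h_j^2\le h^2$ everywhere. On cell $j$, we have $h_j=h$ and $e_j=0$.

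**Lemma 1.** *There are $\gamma,\beta\ge0$ such that, for all $j$ and all $x\in\mathcal X$,*

$$
\varphi_j(x)-\varphi(x)\le\gamma\big(h(x)^2-h_j(x)^2\big)+\beta e_j(x). \tag{6}
$$

*If $\varphi$ is balanced, one can take $\beta=0$.*

*Proof.* Let $z=(1,x)$, let $z'$ be a point of $\mathcal C_j\cup-\mathcal C_j$ nearest to $z$, and put $\delta:=\|z-z'\|$. Since $z'$ is a projection onto a convex cone, both $\|z'\|$ and $\delta$ are at most $\|z\|$. Hoffman's bound provides a constant $c>0$ with

$$
H(z)\mp H_j(z)=2\sum_i(\pm\sigma_{ji}\ell_i(z))_-\ge c\operatorname{dist}(z,\pm\mathcal C_j)\ge c\,\delta .
$$

One of these two numbers is at least $H(z)\ge\|z\|$. Multiplying them gives

$$
h(x)^2-h_j(x)^2\ge c\,\|z\|\,\delta. \tag{7}
$$

Write $A\approx B$ if $|A-B|$ is at most $\|z\|\delta$ times a constant independent of $x$. If $z'\in\mathcal C_j$, then (5) gives $F_j(z)\approx F_j(z')=F(z')\approx F(z)$, and (6) follows from (7).

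Now let $z'\in-\mathcal C_j\subseteq-\mathcal K$. The point $z$ satisfies the inequalities defining $\mathcal K$ and violates those defining $-\mathcal K$ by $O(\delta)$. By Hoffman's bound, it lies within $O(\delta)$ of its projection onto $\mathcal K\cap-\mathcal K$. This projection is $(0,d)$ with $d=(x_1,\dots,x_\lambda,0,\dots,0)$. Since $F_j$ is even, (5) yields

$$
F_j(z)\approx F_j(z')=F(-z')\approx\varphi_\infty(-d),\qquad F(z)\approx\varphi_\infty(d).
$$

This proves the balanced case. In general, (5) gives $|\varphi_\infty(d)-\varphi_\infty(-d)|\le2M\|d\|^2$. Since $\sigma_{ji}z_i'\le0$ for $1\le i\le\lambda$, we also have

$$
\|d\|^2=e_j(x)+\sum_{i=1}^\lambda(\sigma_{ji}x_i)_+^2\le e_j(x)+\delta^2\le e_j(x)+\|z\|\delta .
$$

Together with (7), this implies (6). ∎

**Theorem 2.** *A PWQ function is $v$-representable if and only if it is balanced. In that case, for all sufficiently large $\gamma$,*

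$$
\varphi=\max_{1\le j\le p}\{\varphi_j+\gamma h_j^2\}-\max_{1\le j\le p}\{\gamma h_j^2\}. \tag{8}
$$

*Proof.* If $\varphi$ is balanced, Lemma 1 gives $\varphi_j+\gamma h_j^2\le\varphi+\gamma h^2$, with equality on cell $j$. The two maxima in (8) are therefore $\varphi+\gamma h^2$ and $\gamma h^2$.

Conversely, let $\varphi=\Phi\circ v$, where $\Phi$ has Lipschitz constant $\Lambda$. Since $q$ is even, every $d\in\mathcal L$ and $r>0$ satisfy

$$
|\varphi(rd)-\varphi(-rd)|\le\Lambda\|v(rd)-v(-rd)\|=2\Lambda r\|d\|. \tag{9}
$$

Dividing by $r^2$ and letting $r\to\infty$ shows that $\varphi$ is balanced. ∎

Inequality (9) also matters on truncated domains. If $\varphi$ is not balanced, then any NN with input $v$ that is exact for $\|x\|\le r$ has a Lipschitz constant of order at least $r$.

**Remark 1.** The same lifting gives the optimal degree in the theorem of Lai and Lim. Let $\varphi$ be continuous and piecewise polynomial of degree $d\ge1$ on a polyhedral partition of $\mathbb R^n$. Let $D$ be the smallest odd integer with $D\ge d$, and homogenize to degree $D$. Then (5) holds with the maximum raised to the power $D-1$. Since $1-a^D\ge(1-a)/2$ for $a\in[-1,1]$, we have

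$$
H(z)^D-H_j(z)^D\ge\tfrac c2\|z\|^{D-1}\operatorname{dist}(z,\mathcal C_j).
$$

With $z'$ the projection onto $\mathcal C_j$, the first case in the proof of Lemma 1 now applies to every $z$. For large $\gamma$, it yields

$$
\varphi=\max_j\min_k\{\varphi_j+\gamma h_j^D-\gamma h_k^D\}.
$$

Thus degree $d$ suffices for odd $d$, and degree $d+1$ for even $d$. The latter cannot be lowered. For even $d$, a max-min $f$ of univariate polynomials of degree at most $d$ has equal limits of $f(x)/x^d$ at $\pm\infty$, which excludes $f(x)=x_+^d$.

### B. Two explicit universal inputs

By Lemma 1, only the terms $e_j$ remain to be compensated. We can do so by modifying $\lambda$ entries of $v$ or by appending $\lambda$ entries:

$$
\begin{aligned}
\xi^{\rm mod}(x)&:=\big(x_1+x_1|x_1|,\dots,x_\lambda+x_\lambda|x_\lambda|,\;x_{\lambda+1},\dots,x_n,\;q(x)\big),\\
\xi^{\rm cub}(x)&:=\big(v(x),\;x_1^3,\dots,x_\lambda^3\big).
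\end{aligned} \tag{10}
$$

The first input is $C^1$ and has length $N_0$. The second is polynomial and has length $N_0+\lambda$.

**Theorem 3.** *With either input in (10), every PWQ function is represented by a max-out-NN with one hidden layer, two neurons, and $p$ channels per neuron.*

*Proof.* For $i\le\lambda$, let $\eta_i:=x_i+x_i|x_i|$ for the first input and $\eta_i:=x_i+x_i^3$ for the second. In both cases, $\eta_i$ is linear in the input, has the sign of $x_i$, and satisfies $|\eta_i|\ge x_i^2$. Hence $g:=\sum_i|\eta_i|$ and $g_j:=\sum_i\sigma_{ji}\eta_i$ satisfy $g-g_j\ge2e_j$, and $g=g_j$ on cell $j$.

For every quadratic polynomial $P$ and every $j$, there is an affine function $[P]_j$ of the input such that $|[P]_j-P|$ is at most a constant times $e_j$. For $\xi^{\rm cub}$, take $P$ itself. For $\xi^{\rm mod}$, replace $x_i$ by $\eta_i-\sigma_{ji}x_i^2$ in the linear part of $P$ for each $i\le\lambda$. This changes $x_i$ by $2(\sigma_{ji}x_i)_-^2$ in absolute value.

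By Lemma 1, every sufficiently large $\alpha$ now satisfies

$$
\begin{aligned}
[\varphi_j+\gamma h_j^2]_j+\alpha g_j&\le\varphi+\gamma h^2+\alpha g,\\
[\gamma h_j^2]_j+\alpha g_j&\le\gamma h^2+\alpha g
\end{aligned}
$$

on $\mathcal X$, with equality on cell $j$. The left-hand sides are affine in the input. We use them as the channels of the two neurons in (3), whose difference is then $\varphi$. ∎

### C. A smooth universal input

The input $\xi^{\rm mod}$ stores the missing sign information in the linear entries, in the form of a perturbation that the network can remove again. Smooth perturbations can be removed as well if an additional entry records them. Perturbations with disjoint supports can share that entry, and between the supports it is free to carry further sign information. In this way, one additional entry serves three variables.

**Lemma 4.** *For $\nu\in\{1,2,3\}$, there are $C^\infty$ maps $y:\mathbb R^\nu\to\mathbb R^\nu$ and $t:\mathbb R^\nu\to\mathbb R$ such that all functions $x_i$ and $x_i|x_i|$ on $\mathbb R^\nu$ are representable with the input $\xi:=(y,t,q)$.*

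*Proof.* We begin with $\nu=3$. Let $a_1:=(1,0,0)$ and $a_{2,3}:=(-\tfrac12,\pm\tfrac{\sqrt3}2,0)$, and let $\theta_j(u)$ be the angle between a unit vector $u$ and $a_j$. Choose $C^\infty$ functions $\omega_j\ge0$ and $\mu>0$ on $S^2$ such that

$$
\omega_j(u)>0\iff\theta_j(u)<45^\circ,\qquad \mu(u)=a_j^\top u\ \text{ whenever }\theta_j(u)\le50^\circ .
$$

Such a $\mu$ exists because the three closed $50^\circ$ caps are disjoint and $a_j^\top u>0$ on the $j$-th one. Let $\chi:\mathbb R\to[0,1]$ be $C^\infty$, with $\chi(r)=0$ for $r\le1$ and $\chi(r)=1$ for $r\ge2$. Writing $x=ru$ with $r=\|x\|$, we define

$$
w_j(x):=\chi(r/3)\,r^2\omega_j(u),\quad y(x):=x+\sum_{j=1}^3w_j(x)a_j,\quad t(x):=\chi(r)\,r\mu(u)\,x_3+\sum_{j=1}^3w_j(x). \tag{11}
$$

Compactify $\mathbb R^3$ to a closed ball $\mathcal B$ by adding a point $\infty u$ for every $u\in S^2$.

*Step 1: The map $\hat\xi:=(1,\xi)/\|(1,\xi)\|$ extends to a continuous injection on $\mathcal B$.* As $r\to\infty$, the vector $\xi(ru)/r^2$ converges uniformly to $\xi_\infty(u):=(y_\infty(u),t_\infty(u),q(u))\ne0$, where

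$$
y_\infty(u)=\sum_j\omega_j(u)a_j,\qquad t_\infty(u)=\mu(u)u_3+\sum_j\omega_j(u).
$$

So $\hat\xi(\infty u):=(0,\xi_\infty(u))/\|\xi_\infty(u)\|$ defines a continuous extension. Its first entry separates finite from infinite points. The entries $q$ show that two distinct points with the same image must be antipodal. Finite antipodal points are separated because $x^\top y(x)\ge\|x\|^2$, so that $x^\top(y(x)-y(-x))\ge2\|x\|^2$.

At infinity, we have

$$
u^\top\big(y_\infty(u)-y_\infty(-u)\big)=\sum_j\omega_j(u)\,a_j^\top u+\sum_j\omega_j(-u)\,a_j^\top(-u).
$$

This is positive unless all six numbers $\omega_j(\pm u)$ vanish. If they do, then $u_3\neq0$, since every point of the equator is within $30^\circ$ of some $\pm a_j$. In that case,

$$
t_\infty(u)-t_\infty(-u)=\big(\mu(u)+\mu(-u)\big)u_3\ne0 .
$$

*Step 2: Every $P\in\mathcal B$ has an open neighborhood $\mathcal U_P$ on whose finite part all $x_i$ and $x_i|x_i|$ are PWA functions of $\xi$.* Outside the three closed sets $\{r\ge3,\ \theta_j\le45^\circ\}\subset\mathcal B$, we have $x=y$. The $j$-th of these sets lies in the open set $\{r>2,\ \theta_j<50^\circ\}$. There, (11) gives

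$$
x=y-\big(t-x_3\,a_j^\top x\big)a_j ,
$$

and $x_3\,a_j^\top x$ is linear in $q$. Hence, near any $P$, every quadratic polynomial is an affine function of $\xi$.

After shrinking the neighborhood, there is an affine function $\psi$ with $\psi(x)\ge\|x\|$ on it. We may take a constant if $P$ is finite, and $2u^\top x$ if $P=\infty u$. The claim now follows from

$$
x_i|x_i|=\max\big\{-x_i^2,\ \min\{x_i^2,\ \psi(x)x_i\}\big\}.
$$

*Step 3: The local representations can be joined.* Let $f$ be one of the functions in question, and let $f=\Phi_P\circ\xi$ on the finite part of $\mathcal U_P$. By Step 1, the set $\hat\xi(\mathcal B\setminus\mathcal U_P)$ is compact and does not contain $\hat\xi(P)$. Choose a closed convex polyhedral cone that misses this set and has $\hat\xi(P)$ in its interior. Let $\delta_P(\xi)\ge0$ be the sum of the violations of its defining inequalities at $(1,\xi)$.

The function $\delta_P$ is PWA, and $\delta_P\circ\xi$ vanishes on the finite part of a neighborhood $\mathcal V_P\subseteq\mathcal U_P$ of $P$. By compactness, there is $c_P>0$ with $\delta_P(\xi(x))\ge c_P\|(1,\xi(x))\|$ for $x\notin\mathcal U_P$.

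Select finitely many $P$ whose sets $\mathcal V_P$ cover $\mathcal B$. The corresponding functions $|\Phi_P\circ\xi|$, and hence also $|f|$, are bounded by $M'\|(1,\xi)\|$ for some $M'$. Choose $\rho$ with $\rho c_P\ge2M'$ for all selected $P$. Then $(\Phi_P-\rho\delta_P)\circ\xi\le f$ both inside and outside $\mathcal U_P$, with equality on $\mathcal V_P$. Therefore

$$
f=\max_P\{\Phi_P-\rho\delta_P\}\circ\xi .
$$

Finally, for $\nu=2$ we restrict the construction to $x_3=0$, where $y_3=0$. For $\nu=1$ we restrict it to $x_2=x_3=0$, where $w_2=w_3=0$ and thus $y_2=y_3=0$. Deleting these entries of $y$ and the vanishing monomials gives the claim. ∎

**Theorem 5.** *There is a $C^\infty$ input of length $N_0+\lceil\lambda/3\rceil$ with which every PWQ function on $\mathcal X$ is representable.*

*Proof.* Split $x_1,\dots,x_\lambda$ into $\lceil\lambda/3\rceil$ blocks of at most three variables. In $v$, replace the linear entries of each block by the map $y$ from Lemma 4, and append the corresponding entry $t$. By that lemma, $\xi^{\rm mod}$ is a PWA function of the resulting input. The claim follows from Theorem 3, since compositions of PWA maps are PWA. ∎

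### D. Lower bounds

It remains to show that one additional entry can never serve more than three variables. We use a combination of the Borsuk–Ulam theorem with the antipodal coincidence theorem for maps into complexes, due to Ščepin [12] and to Izydorek and Jaworowski [13] (see [14, Thm. 4] for its formulation with covers). The proof follows the usual cohomological index method and is included for completeness. Transfers and cup products are covered in [15].

**Lemma 6.** *Let $k\ge1$ and $m\ge3k$, and let $t:S^m\to\mathbb R^k$ be continuous. Suppose that finitely many open sets cover $S^m$ and that no point lies in more than $k+1$ of them. Then one of the sets contains a pair $\pm u$ with $t(u)=t(-u)$.*

*Proof.* A subordinate partition of unity defines a map $f$ from $S^m$ to the nerve $\mathcal N$ of the cover. This is a simplicial complex of dimension at most $k$, whose points we regard as probability vectors. If $f(u)=f(-u)$, then $\pm u$ lie in a common set. So, if the claim fails, the symmetric open sets

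$$
U:=\{u:f(u)\ne f(-u)\},\qquad V:=\{u:t(u)\ne t(-u)\}
$$

cover $S^m$. We use cohomology with coefficients in $\mathbb Z_2$, mark quotients by free involutions with a bar, and denote by $w$ the generator of $H^1(\mathbb{RP}^m)$. Normalizing $t(u)-t(-u)$ gives an odd map $V\to S^{k-1}$. Hence $w^k$ vanishes on $\bar V$.

We next show that $w^{2k}$ vanishes on $\bar U$. Let $Y\subseteq\mathcal N\times\mathcal N$ be the union of all products of two disjoint simplices. Exchanging the factors is a free involution of $Y$. For $u\in U$, let $g(u)$ be the componentwise positive part of $f(u)-f(-u)$, rescaled to have sum one. Then $G(u):=(g(u),g(-u))$ is an equivariant map $U\to Y$.

The support of $g(u)$ lies in that of $f(u)$. As a map into $\mathcal N\times\mathcal N$, the map $G$ is therefore homotopic along line segments to $u\mapsto(f(u),f(-u))$, which extends to all of $S^m$. We have $H^{2k}(S^m)=0$ because $0<2k<m$. Moreover, the restriction $H^{2k}(\mathcal N\times\mathcal N)\to H^{2k}(Y)$ is onto, because there are no cells of dimension above $2k$. It follows that $G^*=0$ on $H^{2k}(Y)$.

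The exact transfer sequence of the double cover $Y\to\bar Y$ contains

$$
H^{2k}(Y)\xrightarrow{\ \rm tr\ }H^{2k}(\bar Y)\longrightarrow H^{2k+1}(\bar Y)=0 .
$$

Thus the transfer is onto, and its naturality gives $\bar G^*=0$ on $H^{2k}(\bar Y)$. Since $G$ is equivariant, $w|_{\bar U}$ is the pullback of the characteristic class of $Y\to\bar Y$. Hence $w^{2k}$ vanishes on $\bar U$.

As the open sets $\bar U$ and $\bar V$ cover $\mathbb{RP}^m$, the product $w^{2k}w^k$ is zero. This contradicts $3k\le m$. ∎

**Theorem 7.** *Let $\xi$ be a universal input of length $N=N_0+k$. Then $k\ge0$. If $\xi$ is $C^2$, then $3k\ge\lambda$. If $\xi$ is real analytic or contains $v$ as a subvector, then $k\ge\lambda$.*

*Proof.* The entries of $v$ and the functions $x_i|x_i|=(x_i)_+^2-(x_i)_-^2$ are differences of convex PWQ functions. They are therefore $\xi$-representable. In particular, $\Pi\circ\xi=v$ for a PWA map $\Pi:\mathbb R^N\to\mathbb R^{N_0}$. Since the vector $(x_i|x_i|)_i$ is a Lipschitz function of $\xi(x)$, there is also $c>0$ with

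$$
\|\xi(ru)-\xi(-ru)\|\ge cr^2\quad\text{for all } r>0\text{ and all unit vectors }u\in\mathcal L. \tag{12}
$$

Let $\Omega$ be the interior of $\mathcal X$, which contains $\mathcal L$. Denote the affine pieces of $\Pi$, extended to $\mathbb R^N$, by $\Pi_a$. The finitely many sets $\{x\in\Omega:\Pi_a(\xi(x))=v(x)\}$ are closed in $\Omega$ and cover it, so the union of their interiors is dense. Let $E_a$ be the closure in $\Omega$ of the $a$-th interior, and discard all $a$ with $E_a=\emptyset$. The sets $E_a$ still cover $\Omega$.

No nonzero polynomial vanishes on a nonempty open set, so $v(E_a)$ affinely spans $\mathbb R^{N_0}$. Hence each $\Pi_a$ is onto. This shows that $k\ge0$ and that the linear part of each $\Pi_a$ has a kernel of dimension $k$. For the remaining claims, we may assume $\lambda\ge1$.

A generic linear map $T:\mathbb R^N\to\mathbb R^k$ is injective on all these kernels. Fix such a map. Then there is a constant $C$ such that $\|\zeta-\zeta'\|\le C\|\Pi_a(\zeta)-\Pi_a(\zeta')\|$ for all $a$ whenever $T\zeta=T\zeta'$. Define the open sets

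$$
\Omega_a:=\{x\in\Omega:\|\Pi_a(\xi(x))-v(x)\|<1\}.
$$

If $\pm ru\in\Omega_a$ and $T\xi(ru)=T\xi(-ru)$, then (12) and $\|v(ru)-v(-ru)\|=2r$ imply $cr^2\le C(2r+2)$. We fix $r$ so large that this inequality fails. Then, for all $a$ and all unit vectors $u\in\mathcal L$,

$$
ru\in\Omega_a\ \text{ and }\ -ru\in\Omega_a\quad\Longrightarrow\quad T\xi(ru)\ne T\xi(-ru). \tag{13}
$$

If $\xi$ is analytic, the identity theorem gives $\Omega_a=\Omega$. If $\xi$ contains $v$, the same holds when we choose $\Pi$ as a coordinate projection. In both cases, (13) and the Borsuk–Ulam theorem on the unit sphere of $\mathcal L$ yield $\lambda-1<k$.

Now let $\xi$ be $C^2$. We will refine the cover by the sets $\Omega_a$ so that no point is covered more than $k+1$ times. For $x\in\Omega$, consider the affine space

$$
\Gamma(x):=\bigcap_{a:\,x\in E_a}\operatorname{graph}\Pi_a\ \subseteq\ \mathbb R^N\times\mathbb R^{N_0}.
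$$

It contains $(\xi(x),v(x))$ and has dimension at most $N$. By continuity, $\Pi_a\circ\xi-v$ vanishes on $E_a$ together with its first and second derivatives. The second-order Taylor polynomial $J$ of $\xi$ at $x$ thus satisfies $\Pi_a\circ J=v$ for all $a$ with $x\in E_a$. Consequently, $\Gamma(x)$ contains $(J(x'),v(x'))$ for every $x'\in\mathbb R^n$ and projects onto $\mathbb R^{N_0}$. We obtain

$$
N_0\le\dim\Gamma(x)\le N_0+k. \tag{14}
$$

Only finitely many spaces $\Gamma$ occur. For each of them, let $S_\Gamma:=\{x\in\Omega:\Gamma(x)=\Gamma\}$. Since the $E_a$ are closed in $\Omega$, we have $\Gamma(x')\supseteq\Gamma(x)$ for all $x'$ near $x$. So, if $\Gamma\ne\Gamma'$ have the same dimension, every point of $S_\Gamma$ has positive distance from $S_{\Gamma'}$.

Choose $a(\Gamma)$ with $\Gamma\subseteq\operatorname{graph}\Pi_{a(\Gamma)}$, so that $S_\Gamma\subseteq\Omega_{a(\Gamma)}$. Let $O_\Gamma$ consist of the points of $\Omega_{a(\Gamma)}$ that are strictly closer to $S_\Gamma$ than to every other $S_{\Gamma'}$ with $\dim\Gamma'=\dim\Gamma$. Then $O_\Gamma$ is open and contains $S_\Gamma$, and sets belonging to different spaces of the same dimension are disjoint. By (14), every point of $\Omega$ lies in at least one and at most $k+1$ of the sets $O_\Gamma$.

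If $k=0$, connectedness forces $O_\Gamma=\Omega$ for some $\Gamma$. Since $T=0$ in this case, this contradicts (13). Hence $k\ge1$. If $\lambda-1\ge3k$, we can apply Lemma 6 to the sphere of radius $r$ in $\mathcal L$, the sets $O_\Gamma$, and $t=T\circ\xi$. This again contradicts (13), so $\lambda\le3k$. ∎

Theorems 3, 5, and 7 together answer the question raised in the introduction.

**Corollary 8.** *The minimal length of a universal input on $\mathcal X$ is*

$$
\frac{n(n+3)}2+\begin{cases}0&\text{among continuous or } C^1\text{ inputs},\\ \lceil\lambda/3\rceil&\text{among } C^m\text{ inputs, for each } 2\le m\le\infty,\\ \lambda&\text{among analytic or polynomial inputs.}\end{cases}
$$

*In each class, there is an input of this length with which every PWQ function is represented by a max-out-NN with one hidden layer and two neurons.*

## IV. Numerical examples

The first example shows the failure of the monomial input and its repair. The second shows that the lower bounds already apply to very simple OVFs.

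### A. A one-sided input constraint

We take the system and cost from [3, Sect. IV-A] without state constraints, that is,

$$
\varphi(x)=\min_{u\in\mathcal U}\ 5\big(\tfrac65x+u\big)^2+\tfrac{19}5x^2+u^2,\qquad x\in\mathbb R .
$$

For $\mathcal U=[-1,1]$, the OVF is $5x^2+6(|x|-1)_+^2$. It is balanced, so the input $(x,x^2)$ suffices on all of $\mathbb R$. For $\mathcal U=[-1,\infty)$, we obtain

$$
\varphi(x)=5x^2+6(x-1)_+^2,\qquad\varphi_\infty(1)=11,\qquad\varphi_\infty(-1)=5 .
$$

The outputs of an NN with input $(x,x^2)$ at $x$ and $-x$ differ only by $O(|x|)$. Every such NN therefore has an error of at least $3x^2-O(|x|)$ at one of these points.

With the equally long input $\xi^{\rm mod}=(y,x^2)$, where $y=x+x|x|$, we have instead

$$
\varphi(x)=\max\{5x^2,\ 23x^2+18y-54\}-\max\{0,\ 30y-60\}.
$$

Indeed, in the first neuron, the second channel minus the first equals $18(2x+3)(x-1)$ for $x\ge0$ and $18(x-3)$ for $x<0$. Moreover, $y\ge2$ exactly for $x\ge1$. Both neurons thus switch at $x=1$. The output is $5x^2$ for $x\le1$ and $11x^2-12x+6$ for $x\ge1$, as required.

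### B. Systems with several states

Let $\mathcal X=\mathbb R^n$, and consider the one-step cost $x^\top Qx+u^2+\|x^+\|^2$ with $Q\succ0$, where $x^+$ results from adding the scalar control $u$ to the $i$-th state. With the single constraint $u\ge c$ or $u\le c$, the OVF is, respectively,

$$
x^\top Qx+\|x\|^2-\tfrac12x_i^2+\tfrac12(x_i+2c)_\pm^2 .
$$

As $Q$, $i$, and $c\in\{0,1\}$ vary, the span of these functions and the constants contains all entries of $v$ and all functions $x_i|x_i|$. The proof of Theorem 7 uses only the representability of those functions. Hence an input that serves this family must already be as long as a universal one. For $n=3$, the shortest $C^1$, $C^\infty$, and polynomial inputs have $9$, $10$, and $12$ entries, whereas the degree bound in [5] leads to $55$ monomials.

## V. Conclusions and outlook

We determined the shortest augmented inputs with which ReLU or max-out networks represent all convex PWQ functions on a polyhedron (Corollary 8). The usual monomials are optimal if the domain contains no line. Otherwise, they represent exactly the balanced functions (Theorem 2). Replacing $x_i$ by $x_i+x_i|x_i|$ in the unconstrained directions restores universality at no extra length (Theorem 3).

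The numbers of channels in our constructions have not been optimized, and we gave no explicit channel count for the $C^\infty$ input. It also remains to be tested how the choice of input affects training on large bounded domains, where the monomial input forces large Lipschitz constants for unbalanced functions.
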